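# Two impossibility theorems for impartial norms of indirect reciprocity under groupwise information sharing and group competition

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** When each group keeps its own record of reputations, ingroup favoritism can arise under a norm that never refers to group membership, that is, a single standard. People in experiments, however, do refer to group membership. We ask whether a single standard can persist once groups are free to abandon it.

**Results:** We study a model in which groups misperceive actions independently, only the donor's reputation is updated, and newcomers arrive at an arbitrarily small positive rate. A norm is stable if no group gains by adopting another norm, possibly one with more memory. First, without implementation errors, no single standard is stable. This holds for every number of groups above one, every benefit-to-cost ratio above one and every positive misperception rate. It covers all stochastic rules that use finitely many reputation values of the donor and recipient. Second, with implementation errors, no second-order single standard is stable if both error rates are small and the groups are sufficiently many. The ratio of the two error rates is unrestricted. Conversely, when errors and newcomers are rare, an explicit double standard is stable and almost fully cooperative. So is stern judging, a single standard, if in addition all groups share their perceptions and the benefit is at least twice the cost.

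**Conclusions:** Under these conditions, groupwise information sharing makes explicit reference to group membership necessary for stability, however elaborate the norm is.

## Background

In indirect reciprocity, a social norm turns actions into reputations and reputations into help [1, 2]. Humans also direct help toward members of their own group [3, 4]. A theory that connects the two observations should explain why someone who cares about reputations would pay attention to group boundaries.

Masuda obtained ingroup favoritism from norms that judge ingroup and outgroup interactions differently [5]. Nakamura and Masuda then dispensed with such double standards [6]. In their model, each group has its own observer, and all observers apply the same rule to everybody. Independent errors make the observers disagree, so outgroup members appear worse than ingroup members. As these authors noted, the mechanism differs from that seen in experiments, where subjects respond to a cue of group identity.

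Nakamura and Masuda also let groups with different rules compete, and Kessinger, Tarnita and Plotkin developed this approach further [7]. These studies compare short lists of single standards, and stern judging does well in both. They leave open whether any single standard withstands groups that use the cue. The failure of the familiar rules would not settle this question. A richer norm might forgive isolated lapses, grade its sanctions, or punish a group for sparing its own members.

We prove that, in two broad settings with independent misperceptions and some inflow of newcomers, no such design succeeds. The first allows any finite rule based on the reputations of the donor and recipient, and assumes that actions are carried out as intended. The second allows rare implementation errors, and assumes second-order rules, rare misperceptions and many groups. We also show that stable cooperation can return if either impartiality or the independence of perceptions is given up.

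## Methods

### Model

An infinite population consists of $M\ge2$ groups of equal size. Each player acts as a donor at unit rate. The recipient is drawn from the donor's group with probability $\theta\in(0,1)$, and otherwise uniformly from the other groups. Cooperation (C) costs the donor $c>0$ and gives the recipient $b>c$. Defection (D) has no effect on payoffs.

The donor's intention is reversed with probability $\epsilon<1/2$ (implementation error). Each group has one observer, who keeps a reputation for every player and shares it within the group. Each observer independently mistakes the action for its opposite with probability $\mu<1/2$ (perception error).

Each player is replaced by a newcomer to the same group at rate $\gamma/\delta$, where $0<\gamma<1$ and $\delta=1-\gamma$. Thus $\gamma$ is the long-run fraction of players who have not yet acted. At time 0, all players are newcomers.

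A *norm* consists of:

- a finite set $S$ of reputations, including a reputation $s_0$ for newcomers;
- an action rule $\sigma(s,s')\in\{\mathrm C,\mathrm D\}$, which prescribes the intention of a donor with reputation $s$ toward a recipient with reputation $s'$, both in the eyes of the donor's observer;
- an assignment rule $\Phi(r\mid s,s',a)$, the probability that an observer who holds $s$ and $s'$ and perceives action $a$ gives the donor the new reputation $r$.

The norm is a *single standard* if $\sigma$ and $\Phi$ have no further arguments. It is a *double standard* if they also depend on the groups of the donor and recipient. It is *second-order* if neither depends on the donor's reputation $s$.

The leading eight [2] are single standards, as are the rules studied in [6]. For example, stern judging (JG) has a good (G) and a bad (B) reputation, with $s_0=\mathrm G$. It prescribes C toward G and D toward B, and assigns G exactly when the perceived action is the prescribed one. Under JG, a perception error has the same effect as the assignment error of [6].

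### Analysis methods

Let $\Psi_a=(1-\mu)\Phi(\cdot\mid\cdot,\cdot,a)+\mu\,\Phi(\cdot\mid\cdot,\cdot,\bar a)$, where $\bar a$ is the opposite of $a$. Let $p_k(\boldsymbol r)$ be the fraction of group $k$ whose reputations in the eyes of the $M$ observers are $\boldsymbol r=(r_1,\dots,r_M)$. Then

$$
\begin{aligned}
\frac{dp_k(\boldsymbol r)}{dt}={}&-\frac{p_k(\boldsymbol r)}{\delta}+\frac{\gamma}{\delta}\,\mathbf 1[\boldsymbol r=(s_0,\dots,s_0)]\\
&+\sum_{\ell}\theta_{k\ell}\sum_{\boldsymbol s,\boldsymbol s',a}p_k(\boldsymbol s)\,p_\ell(\boldsymbol s')\Pr[a\mid\sigma(s_k,s'_k)]\prod_{i=1}^M\Psi_a(r_i\mid s_i,s'_i),
\end{aligned}\tag{1}
$$

where $\theta_{kk}=\theta$ and $\theta_{k\ell}=(1-\theta)/(M-1)$ for $\ell\ne k$. When norms differ, each group uses its own $s_0$, $\sigma$ and $\Psi$.

The payoff $\pi_k$ is the lower limit of the time average of the mean payoff rate in group $k$. The cooperativeness $\psi$ is the long-run frequency of C. The ingroup bias $\rho$ is the frequency of C within groups minus that between groups.

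Following the notion of a group mutant in [5], we let group 1 adopt any other norm while the remaining groups keep the resident norm. The mutant has the same error rates and sees the same games as the resident, but it may use a different set $S$. It *invades* if it raises $\pi_1$. A norm is *stable* if no mutant invades. Ties count as stability, which makes the impossibility results stronger.

## Results

### Without implementation errors

**Theorem 1.** *Let $\epsilon=0$. For all $M\ge2$, $\theta,\gamma\in(0,1)$, $\mu\in(0,1/2)$ and $b>c>0$, every single standard is invaded by a double standard. The invading group also earns more than every other group.*

The idea is to move refusals from ingroup members to outgroup members in a way that leaves the distribution of reputations unchanged.

**Proof.** Give each player a *shape*, which is a binary tree. A newcomer has shape $\circ$. A donor of shape $\tau$ who meets a recipient of shape $\tau'$ acquires shape $(\tau,\tau')$. Shapes record neither actions nor groups.

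At any finite time all shapes are finite, because tracing the games backward gives a tree dominated by a pure birth process. The fraction $m_t(\tau)$ of players with shape $\tau$ is the same in all groups and does not depend on the norms. It converges to a positive limit, given by $m(\circ)=\gamma$ and $m((\tau,\tau'))=\delta\,m(\tau)m(\tau')$.

Because $\mu>0$, the kernels $\Psi_{\mathrm C}$ and $\Psi_{\mathrm D}$ have the same support. Hence the set $S_\tau$ of reputations that a resident observer can give to a player of shape $\tau$ does not depend on the actions taken. Call $\circ$ *rigid*. Call $(\tau,\tau')$ rigid if $\tau$ and $\tau'$ are rigid and $\sigma$ is constant on $S_\tau\times S_{\tau'}$.

*Case 1: all shapes are rigid.* The actions of resident donors then depend only on shapes. Whatever group 1 does, they help members of every group with the same probability $\psi_t$. Let group 1 always help its own members and never help others. Its payoff rate rises by

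$$\theta(b-c)(1-\psi_t)+(1-\theta)c\,\psi_t\ \ge\ \min\{\theta(b-c),(1-\theta)c\}>0,$$

and no other group gains.

*Case 2: some shape is not rigid.* Take a smallest such shape $(\tau,\tau')$. Then $\tau$ and $\tau'$ are rigid, and there are pairs $u,v\in S_\tau\times S_{\tau'}$ with $\sigma(u)=\mathrm C$ and $\sigma(v)=\mathrm D$.

In the resident population, the $M$ reputations of a player with a rigid shape $\omega$ are independent. They have a common law $\lambda_\omega$ with support $S_\omega$, and this law depends neither on time nor on the player's group. This follows by induction on $\omega$: the two players in a game are sampled independently, their shapes fix the action $a$, and every observer independently applies the same $\Psi_a$.

Put $Q=\lambda_\tau\otimes\lambda_{\tau'}$ and choose $0<\zeta\le\min\{\theta Q(v),(1-\theta)Q(u)\}$. The mutant keeps a reputation in $S$ for each player. It also notes the player's shape if that is a subtree of $\tau$ or $\tau'$, which requires finite memory. It behaves like the resident except when a donor of shape $\tau$ in group 1 meets a recipient of shape $\tau'$. In that event:

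- if the recipient is in group 1 and the pair of reputations is $v$, it uses $u$ instead with probability $\zeta/[\theta Q(v)]$;
- if the recipient is outside group 1 and the pair is $u$, it uses $v$ instead with probability $\zeta/[(1-\theta)Q(u)]$.

The substituted pair determines both the action and the donor's new reputation. The recipient's record is not altered. Since $\tau$ and $\tau'$ are not both $\circ$, the random choices can be drawn in advance and stored with a reputation. The mutant is therefore a norm in our sense.

Add the noted shape as a coordinate in Eq. (1), and evaluate the mutant's right-hand side on the resident trajectory. Among the games concerned, averaged over the recipient's group, probability $\zeta$ moves from $v$ to $u$ and probability $\zeta$ moves from $u$ to $v$. The pair that is used still has law $Q$, and it is still independent of the pairs held by the other observers. Those observers ignore the recipient's group. Hence the donor's new reputation vector has the same law as before, and the right-hand side is unchanged. By uniqueness of solutions, so is the whole trajectory.

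Group 1 thus receives as much help from outside as before. It gives additional help to its own members at rate $\zeta m_t(\tau)m_t(\tau')$ and withholds help from others at the same rate. Its payoff rises by

$$[(b-c)+c]\,\zeta\,m(\tau)m(\tau')=b\,\zeta\,m(\tau)m(\tau')>0,$$

while every other group loses. ∎

The proof uses $\mu>0$ only through the equality of supports. It therefore also covers the assignment errors of [6], if these affect the reputations in $S$ and not the mutant's auxiliary notes.

In Case 2, the mutant need not rely on self-sacrifice by its members. A player takes part in a modified game during his or her life with probability $O(\zeta)$, so the payoff to any individual action rule changes by $O(\zeta)$. Each of the finitely many action rules that was strictly worse than obedience remains so for small $\zeta$.

### With implementation errors

When $\epsilon>0$, an unexpected D by an ingroup member may be real, and the other groups may have seen it. The exchange used above is then no longer invisible. One might expect impartiality to recover when implementation errors are much more frequent than perception errors. For second-order norms and many groups, it does not.

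**Theorem 2.** *For every $b>c>0$ and $\theta\in(0,1)$, there is $\eta>0$ with the following property. If $\gamma\in(0,1)$ and*

$$0<\mu\le\eta,\qquad 0\le\epsilon\le\eta,\qquad M\ge\frac1\eta\left(\log\frac1\mu+\frac1\gamma\right),\tag{2}$$

*then every second-order single standard is invaded by a second-order mutant.*

The constant $\eta$ does not depend on the norm, on the number of reputations, or on $\epsilon/\mu$. In every case, the mutant's first departure is to help an ingroup member whom the resident would refuse, or to refuse an outgroup member whom the resident would help.

The proof is in the Appendices. Its main argument, used when $\epsilon/\mu$ is large, runs as follows. Help between groups requires that a defector be refused. Under a single standard, the defector's own group must refuse too, at a loss of $b-c$. It will do so only if other groups refuse those who help the defector. By impartiality, the group must then refuse these helpers as well, and so on without end.

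An observer who has seen one D followed by a long sequence of C must therefore keep prescribing refusals. Yet such a sequence eventually shows that the D was probably a misperception. The group is then refusing its own members for an offense that nobody else has seen.

### Stable norms

The next result shows that the instability comes from combining impartiality with independent perceptions. Write

$$\chi=\delta(1-2\epsilon)(1-2\mu),\qquad \mu'=\frac{\mu}{1-2\mu}.$$

**Theorem 3.** *Let $M\ge2$.*

*(a) If $\chi(1-\theta)b\ge(1-\delta\theta)c$, there is a stable second-order double standard with two reputations for which*

$$\rho=\frac{c(\epsilon+\mu')}{b-c},\qquad \psi=1-\epsilon-(1-\theta)\rho.\tag{3}$$

*(b) If $\chi(1-\theta)b\ge c$, there is a stable double standard under which no individual gains by changing the action rule either. Equation (3) holds with $\rho$ multiplied by $1/(1-\theta)$.*

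*(c) Suppose instead that all observers share the same, possibly mistaken, perception of each action. If $\chi(b-\theta c)\ge\max\{c,b-c\}$, then JG is stable, with $\psi=1-O(\epsilon+\mu)$.*

For small $\gamma$, $\epsilon$ and $\mu$, the condition in (a) holds whenever $b>c$, and that in (c) holds whenever $b>(1+\theta)c$.

**Proof.** (a) Newcomers are G. Donors always intend C within their group. Toward other groups, they intend C for G and D for B. After a game within a group, the donor inherits the recipient's reputation. After a game between groups, a perceived C earns G, and a perceived D earns B with probability

$$\beta=\frac{(1-\delta\theta)c}{\chi(1-\theta)b}$$

and G otherwise.

Let group 1 use any norm. Let $v_{\rm in}$ and $v_{\rm out}$ be its actual frequencies of D toward ingroup and outgroup recipients. Let $X$ be the fraction of its members whom a given resident observer regards as B. Then

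$$\frac{dX}{dt}=-\frac X\delta+\theta X+(1-\theta)\beta\,[\mu+(1-2\mu)v_{\rm out}].$$

Time averages therefore satisfy $b(1-2\epsilon)X=c(v_{\rm out}+\mu')$, up to a term that vanishes with the length of the interval. The average payoff is

$$
\begin{aligned}
&\theta(b-c)(1-v_{\rm in})+(1-\theta)\{b[1-\epsilon-(1-2\epsilon)X]-c(1-v_{\rm out})\}\\
&\qquad=\theta(b-c)(1-v_{\rm in})+(1-\theta)[b(1-\epsilon)-c(1+\mu')].
\end{aligned}
$$

It does not depend on $v_{\rm out}$, and it is largest at the smallest feasible value $v_{\rm in}=\epsilon$, which the resident attains. For the resident, $v_{\rm out}=\epsilon+(1-2\epsilon)X$, which gives Eq. (3).

(b) Keep the action rule. Judge every game as a game between groups was judged in (a), now with $\beta=c/[\chi(1-\theta)b]$. For an individual or a group whose overall frequency of D is $v$, the same calculation gives

$$(1-\theta)b(1-2\epsilon)X=c(v+\mu').$$

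Every defection thus saves $c$ and forfeits outside help worth $c$. Individuals are indifferent among action rules. The group's payoff is $\theta b(1-v_{\rm in})$ plus a constant, and the resident maximizes it. Substituting $(1-2\epsilon)X=\rho$ and $v=\epsilon+(1-\theta)\rho$ gives the stated bias.

(c) All resident observers now agree. Let $X$ and $Y$ be the fractions that they regard as B inside and outside group 1. With $e=\epsilon+\mu-2\epsilon\mu$, we have $dY/dt=-Y/\delta+e$, whatever group 1 does.

Let $d$ be the frequency with which donors in group 1 intend an action other than the one prescribed by the residents' reputations. Then

$$\frac{d(X-Y)}{dt}=-\frac{X-Y}{\delta}+(1-2e)\,d,$$

so $X-Y=\chi d$ on time average. A departure from the prescription gains the group at most $(1-2\epsilon)\max\{c,b-c\}$. A unit increase in $X$ costs it $(1-2\epsilon)[\theta(b-c)+(1-\theta)b]$. The change in payoff is therefore at most

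$$(1-2\epsilon)\,[\max\{c,b-c\}-\chi(b-\theta c)]\,d\le0.$$

In the resident population, $\psi=1-\epsilon-(1-2\epsilon)\delta e$. ∎

## Discussion

Nakamura and Masuda showed that groupwise information sharing can produce ingroup favoritism without a double standard [6]. Theorems 1 and 2 show that, under their assumptions, the same information structure leaves no single standard stable against group mutants. This gives a route from the unintended bias in their model to the use of group cues seen in experiments [3, 4].

Competition between groups does not produce this outcome alone, because impartial JG can withstand every group mutant when perceptions are shared (Theorem 3(c)). Independent errors do not produce it alone either. Among individuals who judge privately, there are cooperative equilibria and evolutionarily stable norms that use no group cue [8, 9].

Earlier models of competition between groups singled out JG [6, 7, 10]. Its advantage can disappear sharply once the cue is available. Without newcomers and in the limit $M\to\infty$, half of the outside observers under JG regard any given player as good, whatever the player does. A group that stops helping other groups then gains $(1-\theta)c/2$, however small the positive error rate is.

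Masuda tested binary second-order norms, including double standards, against group mutants in a model with group reputations [5]. Smit and Santos studied the fairness of norms that distinguish two groups [11]. Those studies examine fixed finite families of norms, whereas the present results hold for any finite number of reputations.

Several ideas in the proofs come from repeated games. That independent noise can make signals uninformative in equilibrium is due to Matsushima [12] and Bagwell [13]. That almost public signals cannot coordinate behavior with unbounded recall is due to Mailath and Morris [14]. The norms in Theorem 3(a) and (b) adapt belief-free equilibria [15] and generous scoring [8]. Ali and Liu showed that coalitions typically undermine strongly symmetric punishments under perfect monitoring [16]. A single standard need not be strongly symmetric, because it may punish one individual.

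Indifference is a standard way around the obstacles in [12–14]. Our contribution is to show that impartiality closes this route. For a group, an act of help is worth $b$ more when the recipient is a member. Given the same beliefs, the group cannot be indifferent toward both kinds of recipient.

The results have limits. They concern exact stability, and the mutant's advantage may be small, particularly when newcomers are rare. They show that a stable norm must refer to groups, but not that every stable norm has $\rho>0$. The norms in Theorem 3(a) and (b) admit neutral mutants, and the norm in (a) assumes that members obey their observer. For $\epsilon>0$, we have not treated few groups, large errors, or rules that use the donor's reputation. Rules that also update the recipient's reputation lie outside the model.

## Conclusion

In a population with newcomers and independently erring observers, every finite single standard is invaded by a group mutant when actions are implemented correctly. The same holds for second-order single standards with rare errors of both kinds and many groups. Almost full cooperation can nevertheless be stable when errors and newcomers are rare, under a norm that helps ingroup members unconditionally and outgroup members according to their reputations.

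## Appendices

### A. Losses and beliefs under second-order norms

Suppose that a second-order single standard is stable against second-order mutants and that Eq. (2) holds. Set

$$q_0=\frac{b+c}{2b},\qquad \kappa=\frac13\min\left\{\frac cb,\frac{b-c}{b+c}\right\},\qquad \nu=\frac{\mu}{1-\mu}.$$

Fix an integer $K\ge1$ with $\theta^K\le\kappa$. Let $L$ be the least integer such that

$$(1-\kappa/2)^{L/K-4}<\kappa\nu.\tag{4}$$

Then $L=\Theta(\log(1/\mu))$. Below, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly in everything except $b$, $c$ and $\theta$. Constants in $O(\cdot)$ depend only on these three parameters. In particular, $\epsilon$, $L^2\mu$, $\theta^L$, $L/M$ and $1/(\gamma M)$ are $o(1)$.

**Chains.** Under second-order norms, Eq. (1) is linear and converges to a unique equilibrium. Trace a donor back to the recipient, then to that player's last recipient, and so on. This gives a chain of players $0,1,2,\dots$ in which player 0 is a newcomer and player $m$ takes action $a_m$ toward player $m-1$.

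A fraction $\gamma\delta^{m-1}$ of all games occur at step $m$ of a chain. Because $(\theta_{k\ell})$ is symmetric, the groups $k_0,k_1,\dots$ of the players form a Markov chain with this matrix and a uniform start. Hence

$$\pi_1=M\gamma\sum_{m\ge1}\delta^{m-1}\,\mathbb E\big[(b\,\mathbf 1[k_{m-1}=1]-c\,\mathbf 1[k_m=1])\,\mathbf 1[a_m=\mathrm C]\big].\tag{5}$$

A *history* is a word in C and D. Let $g(x)$ be the probability that a resident observer prescribes D after being fed the perceptions $x$. Let $f(h)$ be the average of $g$ over the perception errors when the true history is $h$. Then $|f(h)-g(h)|\le|h|\mu$.

**Losses.** Consider step $n+1$, with $n\le2L$ and $k_{n+1}=1$. A *situation* specifies the groups so far, together with the perceptions of observer 1 and the reputations that it assigned. Its *belief* is the conditional law of the true history $h=a_1\cdots a_n$. A *plan* specifies the prescriptions of observer 1 from this step until the chain leaves group 1. We use three kinds of plan:

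- behave as the resident would if the recipient had reputation $s$ (the $s$-plan);
- prescribe C throughout (the helping plan);
- prescribe D once and then C (the cheating plan).

Let $d_m$ indicate that the plan prescribes D at step $m$. Define the *loss* of a plan $P$ as

$$(b\,\mathbf 1[k_n=1]-c)\,d_{n+1}+A_P(h),\tag{6}$$

where

$$A_P(h)=\delta\sum_{i\ge0}(\delta\theta)^i\,\mathbb E\big[(1-\theta)b\,f(a_1\cdots a_{n+1+i})+\theta(b-c)\,d_{n+2+i}\big].$$

The expectation is computed as though the chain stayed in group 1. Thus $A_P(h)$ does not depend on the earlier groups, and $0\le A_P(h)\le b/(1-\theta)$.

Given the situation, the terms $m\ge n+1$ of the sum in Eq. (5), discounted to step $n+1$, equal a constant minus $(1-2\epsilon)$ times the expected loss, up to $o(1)$. Only two approximations are involved:

1. The first donor after the chain leaves group 1 belongs to a group that has already acted with probability at most $n/(M-1)$. Otherwise that observer's perceptions have influenced nothing, and it prescribes D with probability $f$.
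2. Once the chain has left group 1, each later player is in group 1 with probability at most $1/(M-1)$. Returns therefore contribute $O(1/(\gamma M))$.

A second-order mutant with finitely many reputations can recognize one situation and change its plan there alone. Stability thus implies:

> In every situation of positive probability, the resident's expected loss exceeds that of any of the above plans by at most $o(1)$.

Define

$$\Gamma(h)=\delta(1-\theta)\sum_{i\ge0}(\delta\theta)^if(h\mathrm C^i)\in[0,\delta].$$

The helping plan has $A_P(h)=b\Gamma(h\mathrm C)+o(1)$, and the cheating plan has $A_P(h)=b\Gamma(h\mathrm D)+o(1)$. By the choice of $K$,

$$\Gamma(h)\ge2\kappa\quad\Longrightarrow\quad f(h\mathrm C^i)\ge\kappa\ \text{ for some }0\le i<K.\tag{7}$$

Call a belief, or a single history, *secure* if $\mathbb E A_P\ge c-o(1)$ for each of the above plans that begins with D. Mixtures of secure beliefs are secure. If the resident prescribes C toward an outgroup recipient, its loss is nonnegative, so Eq. (6) shows that the belief in that situation is secure.

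**Beliefs.** We use four patterns of groups.

| Pattern | Groups of players $1,\dots,n$ |
|---|---|
| O | distinct groups other than 1 |
| OI | as in O up to player $n-1$, and $k_n=1$ |
| I | all in group 1 |
| IO | as in I up to player $n-1$, and $k_n\ne1$ |

For $n=0$, O and OI mean $k_0\ne1$ and $k_0=1$, respectively. Under each pattern, every perceived history has positive probability, together with every sequence of reputations that it can produce.

Under O, given the perceptions $x$, the belief is proportional to the *weight* $R(h)\nu^{\operatorname{dist}(h,x)}$. Here dist is the Hamming distance, and

$$R(h)=\prod_{m=1}^{n}\frac{\Pr[h_m\mid h_1\cdots h_{m-1}]}{1-\epsilon},\qquad \Pr[\mathrm D\mid h']=\epsilon+(1-2\epsilon)f(h').$$

Each factor of $R$ is at most 1. The histories other than $x$ therefore have total weight $O(L\mu)$. Those at distance at least 2 from $x$ have total weight $O(L^2\mu^2)=o(\mu)$.

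Under OI and I, observer 1 knows what it prescribed to its own members. A perception that contradicts the prescription is correct with probability

$$q=\frac{\epsilon(1-\mu)}{\epsilon(1-\mu)+(1-\epsilon)\mu}.$$

A perception that agrees with the prescription is correct with probability $1-O(\epsilon\mu)$, which is at least $q$. Given the situation, these events are independent of each other and of the earlier actions of other groups.

### B. Proof of Theorem 2

We derive a contradiction for small $\eta$.

**Step 1: prescriptions along the undisturbed chain are deterministic.** Let $z^0$ be the empty history. If $g(z^n)\in\{0,1\}$, let $z^{n+1}$ be $z^n$ followed by the prescribed action. We show that this defines $z^n$ for all $n\le2L$.

Suppose that $z^n$ is defined. Then $R(z^n)\ge1-n^2\mu$. When $z^n$ is perceived, the belief is therefore concentrated on $z^n$, up to $o(1)$, under both O and OI. Suppose that these perceptions can produce both a reputation $s$ that prescribes C and a reputation $s'$ that prescribes D. Comparing the two plans under O and under OI gives, respectively,

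$$A_s(z^n)\le-c+A_{s'}(z^n)+o(1),\qquad b-c+A_{s'}(z^n)\le A_s(z^n)+o(1).$$

Their sum gives $b\le o(1)$, which is false. Hence $g(z^n)\in\{0,1\}$.

Write $z_m$ for the $m$th action of this chain. A history $h$ that first departs from it at step $i$ satisfies

$$R(h)\le\frac{\epsilon+i\mu}{1-\epsilon}.\tag{8}$$

**Step 2: the undisturbed chain becomes cooperative.** Suppose that $z_{n+1}=\mathrm C$ and $z_{n+2}=\mathrm D$. At $z^n$ under O, the resident's loss is at least $\delta(b-\theta c)-o(1)$. The cheating plan loses at most $\delta b-c+o(1)$. The leading terms differ by $c(1-\delta\theta)\ge c(1-\theta)$, a contradiction.

Suppose next that $z_1=\dots=z_{K+1}=\mathrm D$. Toward a newcomer in group 1, the resident loses at least

$$b-c+b\delta(1-\theta)\sum_{i<K}(\delta\theta)^i-o(1).$$

The helping plan loses at most $b\delta(1-\theta)\sum_{i\ge0}(\delta\theta)^i$. The difference is at least $b-c-b\theta^K-o(1)$, again a contradiction.

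Thus there is $j\le K+1$ such that $z^n=\mathrm D^{j-1}\mathrm C^{n-j+1}$ for $j-1\le n\le2L$. For $j-1\le n\le L+1$, the history $z^n$ is secure and $\Gamma(z^n)=o(1)$.

For $n\ge j$, let $y^n=\mathrm D^j\mathrm C^{n-j}$, which differs from $z^n$ only at step $j$. Applying the security of $z^{j-1}$ to the cheating plan gives $\Gamma(y^j)\ge c/b-o(1)\ge2\kappa$. By Eq. (7),

$$f(y^n)\ge\kappa\quad\text{for some }j\le n<j+K.\tag{9}$$

**Step 3: the case $q>q_0$.** Call $n\in[j,L]$ a *sanction step* if $f(y^n)\ge\kappa$. At such a step $g(y^n)>0$, and $R(y^{n+1})\le(1-\kappa/2)R(y^n)$.

By Eq. (9), there is a sanction step below $j+K$. Suppose that such steps continue, with gaps of at most $K$, up to a sanction step $n$. Then

$$R(y^m)\le R(y^j)(1-\kappa/2)^{\lfloor(m-j)/K\rfloor}\qquad(j\le m\le n),\tag{10}$$

where $R(y^j)=o(1)$ by Eq. (8).

Consider a situation under OI in which $y^n$ is perceived and D is prescribed. The resident's loss is at least $b-c$.

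If $n=j$, the true history is $y^j$ or $z^j$ with probability $1-o(1)$. Comparison with the helping plan gives $\Gamma(y^{j+1})\ge1-c/b-o(1)\ge2\kappa$.

If $n>j$, consider the first $n-1$ actions. The weights of $y^{n-1}$ and $z^{n-1}$ are $R(y^{n-1})$ and $\nu(1-o(1))$. All other histories together have weight $o(\nu)$:

- a history that differs from $y^{n-1}$ only at a step $i<j$ has weight $o(\nu)$ by Eq. (8), and there are at most $K$ of them;
- a history that differs only at a step $i>j$ has weight at most $\nu R(y^{i-1})$, and these weights sum to $o(\nu)$ by Eq. (10);
- the remaining histories are at distance at least 2.

Let $u$ be the conditional probability of $y^{n-1}$. Let $q'\ge q$ be the conditional probability that $a_n=\mathrm C$. Comparison with the helping plan gives

$$b-c\le b\,[\,1-q'+q'u\,\Gamma(y^{n+1})\,]+o(1).$$

Therefore

$$u\,\Gamma(y^{n+1})\ge1-\frac{c}{bq_0}-o(1)=\frac{b-c}{b+c}-o(1)\ge2\kappa.$$

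Both factors on the left are then at least $2\kappa$. Since $u\le R(y^{n-1})/[\nu(1-o(1))]$, we obtain

$$R(y^{n-1})\ge\kappa\nu.\tag{11}$$

In either case $\Gamma(y^{n+1})\ge2\kappa$. If $n\le L-K$, Eq. (7) supplies another sanction step in $[n+1,n+K]$. By induction we reach one with $L-K<n\le L$. For this $n$, Eqs. (10) and (4) give

$$R(y^{n-1})\le(1-\kappa/2)^{L/K-4}<\kappa\nu,$$

which contradicts Eq. (11).

**Step 4: the case $q\le q_0$.** Now $\epsilon=O(\mu)$. Let $n\ge j$ be the first index with $g(y^n)>0$. By Eq. (9), $n<j+K$.

Consider a situation under I in which $y^n$ is perceived and the resulting reputation $s$ prescribes D. The earlier prescriptions were $z_1,\dots,z_n$. Up to $o(1)$, the belief thus puts probability $q$ on $y^n$ and $1-q$ on $z^n$. Since $z^n$ is secure, comparison with the helping plan gives

$$b-qc+qA_s(y^n)\le qb\,\Gamma(y^{n+1})+o(1).\tag{12}$$

In particular, $q\ge b/(b+c)-o(1)>1/2$, so $\epsilon>\mu$.

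By Eq. (8), every history that departs from the undisturbed chain now has $R=O(L\mu)$. This has the following consequence.

(∗) Under O, all histories other than the perceived one and the undisturbed one have total weight $O(L^2\mu^2)=o(\mu)$.

*(i) We have $g(y^n)=1$.* Under IO with perceptions $y^n$, the belief is, up to $o(1)$, a mixture of $y^n$ and $z^n$ with probability at least $q$ on $y^n$. For $n>j$, the last donor cooperates with probability $1-o(1)$ after either history, so this probability is $q$. For $n=j$, the last donor defects with probability at least $\epsilon$. In that case earlier unnoticed errors, of probability $O(\epsilon\mu)$, remain negligible, because the last perception has probability at least $\mu$.

If $g(y^n)<1$, this mixture is secure. So is $z^n$, and hence so is the mixture with probability $q$ on $y^n$. The refusal under I then loses at least $b-o(1)$, whereas the helping plan loses at most $q_0b+o(1)$. This is a contradiction.

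*(ii) We have $g(y^m)=0$ for $n+2\le m\le L$.* By (i), the history $y^{m-1}$ goes against a certain prescription at both step $j$ and step $n+1$. Hence $R(y^{m-1})=O(\mu^2)$. Under OI with perceptions $y^m$, (∗) shows that the first $n-1$ actions, and indeed the first $m-1$, agree with the undisturbed chain with probability $1-o(1)$. The last action is C with probability $q'\ge q>1/2$.

A refusal would lose at least $b-c+q'c-o(1)$, and the helping plan at most $(1-q')b+o(1)$. The leading terms differ by $q'(b+c)-c>(b-c)/2$, so no refusal is prescribed.

It follows that $\Gamma(y^{n+2})=o(1)$ and $\Gamma(y^{n+1})=\delta(1-\theta)g(y^{n+1})+o(1)$. Equation (12) now yields

$$g(y^{n+1})>0,\qquad A_s(y^n)\le\delta(1-\theta)b-(b-c)+o(1).\tag{13}$$

*(iii) The history $w=y^n\mathrm D$ is secure.* We have $A_s(y^n)\ge\delta(1-\theta)b\,g(w)-o(1)$, so Eq. (13) forces $g(w)<1$.

Under O with perceptions $w$, the weight of $w$ is at least $\epsilon(1-o(1))$, because step $j$ is its only departure from a prescription. The history $z^{n+1}$ is at distance 2 from $w$. By (∗) and $\epsilon>\mu$, the belief is concentrated on $w$. The resident prescribes C there with positive probability, so $w$ is secure.

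*(iv) Contradiction.* By Eq. (13), there is a situation under I in which $y^{n+1}$ is perceived and D is prescribed. The perceptions contradict the earlier prescriptions exactly at steps $j$ and $n+1$. Up to $o(1)$, the belief is as follows.

| True history | $y^{n+1}$ | $z^{n+1}$ | $w$ | $z^n\mathrm D$ |
|---|---|---|---|---|
| Probability | $q^2$ | $q(1-q)$ | $q(1-q)$ | $(1-q)^2$ |

The second and third histories are secure, so the resident loses at least $b-c+2q(1-q)c-o(1)$. The helping plan loses $o(1)$ at the first two histories, and hence at most $(1-q)b+o(1)$ in all. The leading terms differ by

$$q(b-c)+(1-q)(2q-1)c>\frac{b-c}{2}.$$

This contradiction completes the proof. ∎
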